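# Rounding Collective Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected clique counts of a population drawn from a graphical model are real numbers, while the counts of any actual population are integers. We ask how close the two can be when the population size is fixed and every individual must have positive probability. For tree models with k variables and q states per variable, where k ≥ q ≥ 4 and zero probabilities are allowed, the worst-case error in a count is Θ(√q · log(2k/q)). The upper bound holds for every population size and extends to junction trees. For fixed q ≥ 4, the worst-case error on a given tree grows linearly with its Strahler number. For q ≤ 3 it is at most 3. If one sequence of individuals must serve all population sizes at once, then for fixed q ≥ 2 the worst-case error grows linearly with treedepth.

## 1 Introduction

A collective graphical model (CGM) describes the contingency tables of M individuals drawn independently from a graphical model [1]. Many computations with such a model, including taking expectations and solving the continuous relaxation of [2], produce consistent tables of real numbers. To start a Markov chain from these tables, or to present them as a synthetic population, one must replace them by consistent integer tables that contain no impossible individual.

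Sheldon and Dietterich [1] showed that locally consistent integer tables on a junction tree always come from a population. Their construction joins neighboring tables and contracts the edge between them. It takes integer tables as input, which leaves a natural question: *how far can consistent real tables be from the nearest integer ones?*

For a Markov chain, the tables form a network flow and can be rounded with error less than one. We show that this fails on branching trees, and we determine the worst-case error up to a constant factor. Our upper bound uses a feature of the construction in [1], namely that the edges may be contracted in any order. We contract them in a balanced order and round partially after every join. We then identify the property of the tree that controls the error, both for a fixed population and for a growing one.

**Related work.** Rounding of two-way tables by network flows goes back to Bacharach [3], and Cox [4] describes how such methods fail in higher dimensions. A star whose leaves are binary functions of its center is a set system, for which Spencer's theorem [5] gives error O(√(q log(2k/q))). For general trees, the best earlier bound we know is O(√k), which follows from the recent proof of the Beck–Fiala conjecture by Guo, Fang and Lu [6] (see Section 2). For fixed q we reduce this to O(log k), and we show that on trees the logarithm in Spencer's bound must move outside the square root.

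Bansal et al. [8] balance vectors along the root paths of a tree, and obtain the order √(log k) in fixed dimension at least two. Their lower bound, like ours, follows an adaptively chosen path. In their problem the vectors simply add, whereas here states are also merged and relabeled along edges.

Sequences of individuals that match expected counts are the subject of herding [9]. The general bound of Harvey and Samadi [10] grows polynomially with the number of features. Our sequence construction keeps one deterministic counter for each conditional distribution, as herded Gibbs sampling does [11]. Other borrowed techniques are credited where they are used.

## 2 Problem statement and results

Let T be a tree with k vertices. A *tree model* is a distribution μ on {1, …, q}^{V(T)} given by a root distribution and a transition matrix on each edge. Zero probabilities are allowed. A *clique* C is a vertex or an edge, and a *cell* is an entry of a clique table. We write t ↓ C for the marginal of a table t on C. An entry is *fractional* if it is not an integer.

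For a positive integer M, the expected tables are r_C = Mμ_C. Every locally consistent family of nonnegative real tables with total M arises in this way. A *rounding* is a locally consistent family of nonnegative integer tables n_C with total M, such that n_C(i) = 0 whenever r_C(i) = 0. By Theorem 1 of [1], the roundings are exactly the clique tables of populations of M individuals that all have positive probability. In other words, they form the support of the CGM distribution. Define

$$\Delta_q(T)=\sup_{\mu,M}\ \min_{\mathbf n}\ \max_{C,i}\,|n_C(i)-r_C(i)|,$$

and let Δ(k, q) be the maximum of Δ_q(T) over trees with k vertices. It is nondecreasing in both arguments, since one may add constant leaves and unused states.

**Theorem 1.** *There are absolute constants c₁, c₂ > 0 such that, for all k ≥ q ≥ 4,*

$$c_1\sqrt q\,\log(2k/q)\ \le\ \Delta(k,q)\ \le\ c_2\sqrt q\,\log(2k/q).$$

The upper bound also applies to a junction tree with k cliques of at most q cells each, by regarding each clique as one variable.

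In the remaining range 4 ≤ k ≤ q we have Δ(k, q) = Θ(√k). The lower bound follows from Δ(k, q) ≥ Δ(k, k). The upper bound is a consequence of known results. By [6], a set system in which each element lies in at most w sets has discrepancy O(√w). By [7], real weights on its elements can therefore be rounded to adjacent integers with error O(√w) in every set. Apply this to the full table Mμ, each entry of which contributes to 2k − 1 cells and to the total. Then add or delete O(√k) individuals to restore the total.

To describe individual trees, root T anywhere. The *Strahler number* of a leaf is 1. For any other vertex it is the largest number among its children, plus one if that number is attained at least twice. Let s be the Strahler number of the root.

**Theorem 2.** *(a) If q ≥ 4, then (s − 1)/4 ≤ Δ_q(T) ≤ 1 + q(s − 1)/2. (b) If q ≤ 3, then Δ_q(T) ≤ 3.*

Finally, consider an infinite sequence of individuals of positive probability, and let n^{(M)} denote the tables of the first M of them. Define

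$$\Delta^\infty_q(T)=\sup_\mu\ \inf_{\text{sequences}}\ \sup_{M,C,i}\,|n^{(M)}_C(i)-M\mu_C(i)|.$$

The *treedepth* of a single vertex is 1. For a larger tree it is one plus the minimum, over vertices v, of the largest treedepth of a component of T − v. It does not increase on passing to a subtree.

**Theorem 3.** *If q ≥ 2 and T has treedepth d, then (d − 1)/24 ≤ Δ_q^∞(T) ≤ 2q⁴d.*

A chain rooted at one end has s = 1 and d = ⌈log₂(k + 1)⌉, so the two problems already differ for Markov chains.

## 3 Rounding by edge contraction (Theorem 1, upper bound)

The construction has three ingredients: a join that creates few fractional entries, a partial rounding step that reduces their number, and a contraction schedule under which each clique is rounded only a few times.

### 3.1 Joining two real tables

**Lemma 1.** *Let t_A and t_B be nonnegative real tables that agree on A ∩ B and have N_A and N_B fractional entries. There is a nonnegative table t_A ∨ t_B on A ∪ B that has both as marginals and has at most 2(N_A + N_B) fractional entries.*

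*Proof.* As in [1], each value of the variables A ∩ B gives a transportation problem, with row sums from t_A and column sums from t_B. Suppose that a row sums and b column sums are fractional. By symmetry, assume that the floors of the row sums add up to at least the floors of the column sums.

Place integer amounts so as to exhaust the floor of every column without exceeding the floor of any row. There remain b unfinished columns, with total demand at most b. An unfinished row either has a fractional sum or lacks at least one unit, so there are at most a + b unfinished rows. Complete the table greedily, finishing a row or a column at each step. This alters at most a + 2b entries. Summing over the values of A ∩ B proves the lemma. ∎

### 3.2 Partial rounding

The next lemma is a variant of the edge walk of Lovett and Meka [12]. We attach a potential to the walk so that errors can be carried from one application to the next. Let φ(z) = cosh z − 1 and K = 2e¹².

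**Lemma 2.** *Let t be a nonnegative table with at most N fractional entries, where N > 0 is real. Let 𝓕 be an indexed family of sets of entries, with each entry in at most w ≥ 1 of the sets. Suppose we are given m linear functionals of t, a number λ > 0, and offsets y(c) ∈ [−λ, λ] for c ∈ 𝓕. Put*

$$\Phi(y)=\sum_{c\in\mathcal F}\varphi\big(y(c)/\sqrt N\big).$$

*Then there is a table t′ with ⌊t⌋ ≤ t′ ≤ ⌈t⌉ that preserves the m functionals, and whose new offsets y′(c) = y(c) + Σ_{i∈c}(t′(i) − t(i)) have these properties:*

1. *|y′(c)| ≤ λ for all c;*
2. *Φ(y′) ≤ K(Φ(y) + w);*
3. *t′ has at most m + N/24 + Φ(y′)/φ(λ/√N) fractional entries.*

*Proof.* Let Q be the polytope of tables between ⌊t⌋ and ⌈t⌉ that preserve the functionals and satisfy property 1. Its coordinates are the fractional entries of t. Start at t and run standard Brownian motion within the smallest face of Q containing the current point. On reaching the boundary of that face, continue in the smaller face.

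This process is a bounded continuous martingale, and its instantaneous covariance is the orthogonal projection onto the directions of the current face. Let t′ be its position at time 24, and let D be the dimension of its face at that time.

The dimension never increases, and each coordinate stays in an interval of length one. Hence

$$24\,E[D]\le E\|t'-t\|_2^2\le N/4,$$

so D > N/24 has probability at most 1/4.

Suppose that c contains a_c ≤ N fractional entries of t. Its offset is a continuous martingale with quadratic variation at most 24a_c. The exponential martingale inequality gives

$$E\cosh\big(y'(c)/\sqrt N\big)\le e^{12a_c/N}\cosh\big(y(c)/\sqrt N\big).$$

Since e^{12z} − 1 ≤ e¹²z on [0, 1], and Σ_c a_c ≤ wN, we obtain EΦ(y′) ≤ e¹²(Φ(y) + w). Thus property 2 fails with probability at most 1/2. Fix an outcome in which property 2 holds and D ≤ N/24.

The affine hull of the face is defined by the m equations, the coordinates that have become integers, and the sets with |y′(c)| = λ. There are at most Φ(y′)/φ(λ/√N) such sets. Counting dimensions gives property 3. ∎

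### 3.3 Scheduling the contractions

Form a junction tree J as follows. Replace each vertex v of T by a path of deg(v) copies of the clique {v}. For each edge uv, add the clique {u, v} and attach it to one copy of {u} and one copy of {v}, using each copy once. Then J has at most 3k nodes and maximum degree at most three, and every separator is a single variable.

A *block* is a connected set of nodes of J. Its *boundary edges* are the edges of J that leave it. The following type of decomposition is standard in data structures for trees (compare [13]).

**Lemma 3.** *J can be split recursively into single nodes, cutting one edge at each split, so that every block has at most four boundary edges and every two successive splits shrink a block to at most 5/6 of its size.*

*Proof.* Suppose a block of size b ≥ 2 has at most three boundary edges. Cut between a centroid and its largest branch. Both parts have size at most (2b + 1)/3 ≤ 5b/6, and both have at most four boundary edges.

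Suppose instead that the block has four boundary edges. The subtree spanning their outer ends has four leaves and maximum degree three, so it has two branch points, both in the block. Cutting between them leaves two parts with three boundary edges each. Hence at least one of any two successive splits is of the first kind. ∎

### 3.4 Constructing the rounding

The algorithm, given in Table 1, undoes the splits of Lemma 3.

> **ROUND**
> 1. Let t = BUILD(J).
> 2. Partially round t, preserving its total, until it is an integer table.
> 3. Return n_C = t ↓ C for each clique C.
>
> **BUILD(B)**
> 1. If B is a single node C, return an extreme point of the set of tables between ⌊r_C⌋ and ⌈r_C⌉ that have the same single-variable marginals as r_C.
> 2. Otherwise, let B′ and B″ be the two parts of B, and let t = BUILD(B′) ∨ BUILD(B″).
> 3. Apply Lemma 2 to t, preserving its total and its marginals on the separators of the boundary edges of B. Return the result.

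*Table 1: Rounding by edge contraction. The parameters for Lemma 2 are specified in the proof.*

*Proof of the upper bound in Theorem 1.* We show that the table t_B returned for a block B has three properties:

- (i) its total is M, and each positive entry x satisfies r_C(x_C) > 0 for every node C of B;
- (ii) t_B ↓ v = r_v whenever v is the separator of a boundary edge;
- (iii) it has at most 6q fractional entries.

These hold for a single node, because an extreme point subject to at most 2q equations has at most 2q fractional entries. For a larger block, property (ii) of the two parts makes the join possible. Both the join and the partial rounding preserve (i) and (ii).

By Lemma 1, the joined table has at most N = 24q fractional entries. Apply Lemma 2 with this N, with 𝓕 consisting of the cells of all nodes of B, and with w = |B|. At most m = 4q functionals are needed, since any boundary marginal determines the total. Property (iii) will therefore follow if

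$$\Phi(y')\le q\,\varphi(\lambda/\sqrt N).\tag{1}$$

We choose y and λ according to the size of B.

*Small blocks: |B| ≤ q.* Take y = 0 and λ = √(48K|B|). Then Φ(y′) ≤ K|B|, while φ(λ/√N) ≥ λ²/(2N) = K|B|/q. This proves (1). The sizes of the blocks containing a given node decrease geometrically, so all small blocks together change each cell by O(√q).

*Large blocks: |B| > q.* Let y(c) be the total change made to c by the large blocks strictly inside B. Use one value λ* for all large blocks, so that |y(c)| ≤ λ* holds inductively.

Let η(B) be the length of the longest descending chain of large blocks starting at B, with η = 0 for a small block. We claim that, after B is processed,

$$\Phi(y')\le |B|\,(2K)^{\eta(B)}.$$

Indeed, the potential is additive over the two parts of B, and a small part contributes zero. By induction it is at most |B|(2K)^{η(B)−1} before the partial rounding. Property 2 of Lemma 2 then gives the claim.

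By Lemma 3, H = η(J) = O(log(2k/q)). Define λ* by

$$\varphi(\lambda^*/\sqrt N)=(3k/q)(2K)^H.$$

Then (1) holds. Since φ⁻¹(z) ≤ ln(2z + 2), all large blocks together change each cell by at most λ* = O(√q log(2k/q)).

*The final step.* Put N_j = 6q/2^j for j = 0, 1, …. While N_j ≥ 3, apply Lemma 2 to the full table with N = N_j, y = 0, w = 3k and m = 1. Choose λ_j so that φ(λ_j/√N_j) = 72Kk/N_j. The number of fractional entries becomes at most 1 + N_j/12 ≤ N_{j+1}. The total change in any cell is at most

$$\sum_j\lambda_j=O\Big(\sum_{j\ge0}\sqrt{q2^{-j}}\,\big(j+\log(2k/q)\big)\Big)=O\big(\sqrt q\log(2k/q)\big).$$

The total M is an integer, so either zero or two fractional entries remain. In the latter case, round one up and the other down.

By (i), the resulting marginals form a rounding. Joins do not change any cell, and the single-node step and the last adjustment each contribute at most one. Adding the contributions proves the bound. ∎

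## 4 Strahler number (Theorem 2)

Write e_v = n_v − r_v. For two tables with the same total, their *distance* will mean half their ℓ₁ difference. It bounds the difference in every cell, and it does not increase when a transition matrix is applied to both tables. For the upper bounds, give the root an artificial parent with one state and count M.

*Proof of the upper bound in (a).* A vertex has at most one child with the same Strahler number. The edges to such children partition the vertices into paths, and each path has at most s − 1 other paths above it. Process the paths from the top down.

Suppose that n_u has been chosen for the parent u of a path. Propagate n_u along the path using the transition matrices. The resulting real tables vanish wherever r does, and their distance from r is at most ‖e_u‖₁/2. Their cells form a flow in a layered network with integer supplies n_u. By the integrality theorem for flows, all these cells can be rounded consistently to their floors or ceilings. This changes each cell by less than one and each vertex table by distance at most q/2. The bound follows by induction on the number of paths above. ∎

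*Proof of the lower bound in (a).* If s > 1, descend from the root through vertices of number s until reaching one with two children of number s − 1. Label the edges to these two children + and −, and repeat the construction below each child.

Use four states R, P, A⁺, A⁻, and let M = s. We refer to expected counts as *mass*. The root has mass 1/2 in P and the rest in R. Along an unlabeled edge, every state is copied. Along an edge labeled σ, everything in P moves to A^σ, mass 1/2 moves from R to P, and everything else stays.

For any rounding, let X(v) = e_v(A⁺) − e_v(A⁻). It is zero at the root and unchanged along unlabeled edges. Along the edge labeled σ out of v, it changes by σ(n_v(P) − 1/2). Because n_v(P) is an integer, one of the two labels increases X by at least 1/2. Following this choice s − 1 times gives X ≥ (s − 1)/2. Some cell then has error at least (s − 1)/4. ∎

*Proof of (b).* We may assume q = 3. A vector in ℝ³ with sum zero satisfies ‖e‖_∞ = ‖e‖₁/2. We work from the top down and maintain ‖e_v‖_∞ ≤ 2.

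For a child v of u, start from the table n_u(i)μ(x_v = j | x_u = i). Its row sums are integers. Its entries are within 2 of r_{uv}, and its column sums are within 2 of r_v.

Consider the bipartite graph of its fractional entries. No row has degree one. So, as long as the graph has an edge, it contains a cycle or a path between two distinct columns. Alternately add and subtract an amount δ along this cycle or path, stopping when the first entry becomes an integer. Then δ < 1 and the row sums are unchanged.

A cycle also preserves the column sums. A path transfers δ between its end columns, and we direct the transfer from the column with the larger error to the one with the smaller error. If the smaller error were to rise above 2, both errors would previously have exceeded 1. The third would then have been below −2, a contradiction. Symmetrically, no error falls below −2.

Repeating this step gives an integer edge table with ‖e_v‖_∞ ≤ 2. Every entry ends at the floor or ceiling of its starting value, so zeros are preserved and its error is at most 3. ∎

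## 5 Lower bound (Theorem 1)

We run ℓ copies of the four-state construction in parallel for h levels. This creates an error vector of length about √(ℓh). We then merge the copies using one of a short list of sign patterns, which gains a further factor √h. We first construct the list.

Let 𝒜 be the set of vectors a ∈ (½ℤ)^ℓ such that

$$\|a\|_1\le \tfrac32\ell h\qquad\text{and}\qquad\sum_{i:\,|a_i|\le 5h/2}a_i^2\ \ge\ \ell h/8 .$$

**Lemma 4.** *Let ℓ and h be positive integers with 100h² ≤ ℓ. There is a nonempty set 𝒮 = −𝒮 ⊆ {±1}^ℓ, of size at most ℓ·88^h, such that every a ∈ 𝒜 satisfies ⟨τ, a⟩ ≥ h√ℓ/8 for some τ ∈ 𝒮.*

*Proof.* Fix a ∈ 𝒜. Each coordinate with |a_i| ≤ 5h/2 has square at most ℓ/16. We can therefore greedily form h disjoint groups of such coordinates, each with sum of squares between ℓ/16 and ℓ/8. Add all remaining coordinates to the last group.

For uniformly random signs τ, the contribution Y of one group is symmetric and satisfies EY² ≥ ℓ/16 and EY⁴ ≤ 3(EY²)². The Paley–Zygmund inequality gives Pr(Y ≥ √ℓ/8) ≥ 3/32 > 1/11. The groups are independent, so ⟨τ, a⟩ ≥ h√ℓ/8 with probability at least 11^{−h}.

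Now draw 4hℓ·11^h independent sign vectors. They all fail for a given a with probability at most e^{−4hℓ}, whereas

$$|\mathcal A|\le 2^\ell\binom{3\ell h+\ell}{\ell}\le(22h)^\ell<e^{4h\ell}.$$

Some draw therefore works for all a. After adding the negatives, there are at most 8hℓ·11^h ≤ ℓ·88^h vectors. ∎

**Proposition 1.** *Let ℓ, h, ρ be positive integers with ℓ even and 100h² ≤ ℓ. There is a tree model with 4ℓ + 3 states and at most (2^{9h}ℓ)^ρ vertices such that, for M = ρℓh/2, every rounding has error at least ρh√ℓ/32.*

*Proof.* The states are a reserve R, two accumulators G⁺ and G⁻, and ℓ *lanes* {R_i, P_i, A_i⁺, A_i⁻}. Every path from the root to a leaf passes through ρ *rounds*. A round is a complete binary tree with levels 0, …, h, followed by a merging step. Mass not mentioned below stays where it is.

- At level 0, lane i has mass 1/2 in P_i and mass (h − 1)/2 in R_i. At the root, all remaining mass is in R.
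- A vertex at level j < h has two children, labeled σ = ±. Along the edge to child σ, everything in P_i moves to A_i^σ. If j + 1 < h, mass 1/2 also moves from R_i to P_i.
- A vertex at level h has one child for each τ ∈ 𝒮. Along the edge to this child, everything in A_i^σ moves to G^{στ_i}. Unless the round is the last, the child is level 0 of a new round, and its lanes are filled from R.

There are at most (176^h ℓ)^ρ leaves, and every internal vertex has at least two children. This gives the bound on the number of vertices.

Fix a rounding and a population that realizes it. Let X(v) = e_v(G⁺) − e_v(G⁻), which is zero at the root. We choose a path one round at a time.

At the start of a round, let m_i be the number of individuals in lane i. For a choice of labels σ₀, …, σ_{h−1}, let p_{ij} be the count of P_i at level j. It depends only on σ₀, …, σ_{j−1}, and Σ_j p_{ij} = m_i. At level h we have

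$$a_i:=e(A_i^+)-e(A_i^-)=\sum_{j=0}^{h-1}\sigma_j\,(p_{ij}-\tfrac12),\qquad |a_i|\le m_i+h/2.$$

Passing to the child τ changes X by ⟨τ, a⟩.

Call the round *light* if Σ_i m_i ≤ ℓh. In that case ‖a‖₁ ≤ 3ℓh/2. Moreover, at least ℓ/2 lanes have m_i ≤ 2h, and these lanes have |a_i| ≤ 5h/2 for every choice of labels. If the labels are independent and uniform, the terms of a_i are martingale differences of absolute value at least 1/2, so E[a_i²] ≥ h/4. Some choice of labels therefore gives a ∈ 𝒜. By Lemma 4 we can then increase X by at least h√ℓ/8.

In a round that is not light, the symmetry of 𝒮 lets us avoid decreasing X.

No individual enters the lanes of two different rounds on the same path, and there are only ρℓh/2 individuals. Hence at least half of the rounds on our path are light. At its end X ≥ ρh√ℓ/16, so one of the two accumulators has the required error. ∎

*Proof of the lower bound in Theorem 1.* Logarithms here have base 2. First suppose that q exceeds a sufficiently large absolute constant q₀. Put

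$$\ell=2\Big\lfloor \frac q{2^{11}}\Big\rfloor,\qquad h=\min\Big\{\Big\lfloor\frac{\log(k/\ell)}9\Big\rfloor,\ \lfloor\log\ell\rfloor\Big\},\qquad \rho=\Big\lfloor\frac{\log k}{\log(2^{9h}\ell)}\Big\rfloor .$$

Then h, ρ ≥ 1 and 100h² ≤ ℓ. The model of Proposition 1 has at most q states and at most k vertices.

If the first term attains the minimum defining h, then ρh ≥ log(k/ℓ)/18. Otherwise 2^{9h}ℓ ≤ ℓ¹⁰ and h ≥ (log ℓ)/2, which give ρh ≥ (log k)/40. In both cases ρh√ℓ = Ω(√q log(2k/q)).

For 4 ≤ q ≤ q₀, apply Theorem 2(a) to a complete binary tree with ⌊log(k + 1)⌋ ≥ 2 levels. This gives Δ(k, q) = Ω(log k), which suffices. ∎

## 6 Growing populations (Theorem 3)

### 6.1 Constructing the sequence

We use a theorem of Tijdeman [14]. For any probability vector p on a finite set, there is a sequence in the support of p such that, for every m and i, the number of occurrences of i among the first m terms differs from mp(i) by less than one.

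*Proof of the upper bound.* For a subtree B of T, let ∂B be its set of outside neighbors. Starting from B = T, choose a *pivot* c ∈ B and recurse on the components of B − c, according to the following rule.

- If |∂B| ≤ 2, choose c to attain the minimum in the definition of treedepth. Each component has smaller treedepth and at most three outside neighbors.
- If |∂B| = 3, choose the median of the three outside neighbors, which lies in B. Each component then has at most two outside neighbors.

Every nested chain of subtrees in this recursion has length at most 2d.

Generate each individual by assigning the pivots from the top down. For each B and each value y of x_{∂B} with positive probability, keep a separate Tijdeman sequence for μ(x_c | x_{∂B} = y). Use its next term whenever y occurs. By the Markov property, the product of these conditional probabilities is μ(x), so every individual has positive probability.

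Let f be the indicator of a cell of a clique C. The subtrees of the recursion that meet C form a chain B₁ ⊃ … ⊃ B_p, with pivots c₁, …, c_p and p ≤ 2d. Put f_j = E[f | x_{c₁}, …, x_{c_j}], so that f₀ = Ef and f_p = f.

We have C ⊆ B_j ∪ ∂B_j. The pivots c₁, …, c_{j−1} lie outside B_j and include ∂B_j. By the Markov property, g_j = f_j − f_{j−1} is therefore a function of (x_{∂B_j}, x_{c_j}) alone. It has mean zero given x_{∂B_j}, and |g_j| ≤ 1.

Among the first M individuals, let N(y, i) count those with (x_{∂B_j}, x_{c_j}) = (y, i), and let N(y) = Σ_i N(y, i). Then

$$\Big|\sum_{m=1}^M g_j(x^{(m)})\Big|=\Big|\sum_{y,i}g_j(y,i)\big(N(y,i)-N(y)\,\mu(i\mid y)\big)\Big|\le q^4 .$$

Summing over j proves the bound. ∎

### 6.2 The lower bound

We adapt the induction behind Schmidt's theorem on irregularities of distribution [15], using subtrees in place of intervals. Binary variables suffice.

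*Proof of the lower bound.* A tree B of treedepth at least j + 1, where j ≥ 1, has an edge whose removal leaves two trees of treedepth at least j (compare [16]). Otherwise, its subtrees of treedepth at least j would intersect pairwise. By the Helly property they would share a vertex, and removing that vertex would show that B has treedepth at most j.

Give T level d − 1. Using this fact, recursively split each subtree B of level j ≥ 1 into two subtrees B⁰ and B¹ of level j − 1.

Fix a small ε > 0 and put ε_j = 6^j ε. If uv splits a subtree of level j, with u ∈ B⁰ and v ∈ B¹, require

$$\mu(x_u=1,\,x_v=0)=0,\qquad \mu(x_u=0,\,x_v=1)=\varepsilon_j .$$

On all other edges, require equality of the two variables. Write p_v = μ(x_v = 1) and set p_v = 1/2 at one vertex. For small ε, these conditions define a tree model.

Consider a subtree B of level j ≥ 1. The disagreement probabilities on the edges inside B⁰ and B¹ sum to at most Σ_{i<j} 2^{j−i}ε_i ≤ ε_j/2. Consequently

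$$p_v-p_u\ge\varepsilon_j/2\qquad(u\in B^0,\ v\in B^1).\tag{2}$$

Take any sequence whose errors are bounded by a finite number D. Its edge counts show that at most (3/2)ε_j M + O(1) of the first M individuals are nonconstant on B.

Let e_v(m) = n_v^{(m)}(1) − mp_v, and define

$$Z(m)=\max_{u\in B^0}e_u(m)-\max_{v\in B^1}e_v(m).$$

If individual m is constant on B, then (2) gives Z(m) − Z(m − 1) ≥ ε_j/2. Cut {1, …, M} just before each nonconstant individual. This produces b ≤ (3/2)ε_j M + O(1) runs.

In a run of length w, pair the first time with the last, the second with the second to last, and so on. The sum of |Z| over the run is then at least (ε_j/2)⌊w²/4⌋ ≥ ε_j(w² − 1)/8. By the Cauchy–Schwarz inequality, the sum over all runs is at least ε_j(M²/b − b)/8. Therefore

$$\liminf_{M\to\infty}\frac1M\sum_{m=1}^M|Z(m)|\ \ge\ \frac1{12}-\frac{3\varepsilon_j^2}{16}.\tag{3}$$

The same bound holds for the quantity Z′ defined with minima in place of maxima.

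Let W_B(m) = max_{v∈B} e_v(m) − min_{v∈B} e_v(m). Then

$$W_B=\tfrac12\,(W_{B^0}+W_{B^1})+\tfrac12\,(|Z|+|Z'|).$$

By (3) and induction on the level, the lower limiting average of W_T is at least (d − 1)(1/12 − 3ε_{d−1}²/16). On the other hand, W_T ≤ 2D. Letting ε tend to zero gives Δ_q^∞(T) ≥ (d − 1)/24. ∎

## 7 Discussion

The lower bounds in Theorems 1 and 2 depend on the requirement that impossible individuals stay impossible. The lower bound in Theorem 3 does not use that requirement.

Our roundings preserve the population size and all zeros, but they need not preserve exactly observed tables. This is impossible in general. Let the center of a star be uniform on the four even-parity strings of length three, let the three leaves be its bits, and take M = 2. Each expected leaf table is (1, 1). Two individuals with these leaf tables would have complementary strings, and one of them would have odd parity.

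Theorem 3 is sharp for each fixed q, but we have not determined its dependence on q. In particular, we do not know whether a single sequence can attain the bound of Theorem 1 for all population sizes.
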